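\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\pf}{\noindent{\bf Proof.}~}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf A universal estimate of least bias}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~How small can the bias of an estimate of a functional $T(F)$ be for a given variance? We show that one explicit rule, a generalized jackknife of the Bayesian bootstrap, is nearly optimal for each $T$ separately, although its weights do not depend on $T$. On a finite sample space this holds for {\it every} continuous $T$, every sample size and every point of the trade-off: given a fraction $\varepsilon$ more observations, the rule is within a constant factor of the best estimate designed for $T$. On an arbitrary sample space it holds for analytic $T$ up to a subpolynomial factor. There we find the exact exponential rates of bias and variance that can be attained together. They depend only on the radius of analyticity of $T$ in total variation. The same results give the minimax risk for an average of $T$ over many small samples. The estimate is efficient and agrees to every order with the formal series of Withers and Nadarajah.

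\noindent
{\bf AMS Subject Classifications:}~~Primary 62G05; Secondary 62C20, 41A10.

\noindent
{\bf Keywords and Phrases:}~~Bayesian bootstrap; Bias reduction; Jackknife; Minimax; Multisample; Ratio of means; von Mises derivatives.

\section{Introduction and summary}

Suppose a real functional $T(F)$ is to be estimated from a sample of size $n$, with empirical distribution $\widehat F$, drawn from an unknown distribution $F$ on a space $\X$. An unbiased estimate (UE) exists only if $T$ is a polynomial in $F$ (Halmos, 1946). For smooth $T$ the bias can be made $O(n^{-p})$ for any $p$, by the generalized jackknife (Schucany {\it et al.}, 1971), by the iterated bootstrap (Hall, 1992), or by the series
\begin{equation}
T_{np}(\widehat F)=\sum_{i=0}^{p-1}n^{-i}T_i(\widehat F)\label{WN}
\end{equation}
of Withers and Nadarajah (2012). They point out that this series may diverge. This leaves the question behind all these methods: for a given $T$, {\it what is the least bias compatible with a given variance, and which estimate has it}?

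Jiao and Han (2020) compared the three methods in the binomial model. Zhou {\it et al.} (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) bounded the risk of Taylor series estimates over smoothness classes. Sch\"afer (2024) proved superalgebraic decay of the bootstrap bias for band-limited functionals. Beyhum {\it et al.} (2026) obtained exponentially small bias in discrete panel models by inverting a posterior mean operator, an idea close to ours. Derumigny and Schmidt-Hieber (2023) gave general lower bounds for the trade-off between bias and variance.

Two papers on many small samples are nearest to our results. Vinayak {\it et al.} (2019) found the minimax rate over the class of Lipschitz functions of binomial parameters, using a bound for the UE of a Chebyshev polynomial. Polyanskiy and Wu (2021) showed by duality that each functional has a nearly minimax estimate in the form of an average. It is defined by a convex program that depends on the functional. We give an explicit rule that serves all functionals at once, and we evaluate the optimum.

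For an estimate $h$ put
\[
B(h)=\sup_F|E_Fh-T(F)|,\quad S(h)=\sup_F(\mathrm{var}_Fh)^{1/2},\quad R_k(h)=B(h)+k^{-1/2}S(h).
\]
The larger $k$ is, the more $R_k$ stresses bias. It also has a direct meaning. Suppose we have independent samples of size $n$ from arbitrary $F_1,\ldots,F_k$. Let $r(k,n)$ be the minimax root mean squared error for $k^{-1}\sum_aT(F_a)$, over {\it all} estimates. Averaging $h$ over the samples shows that
\begin{equation}
r(k,n)\le R_k(h)\quad\mbox{for every $h$ based on $n$ observations.}\label{triv}
\end{equation}

Section 2 defines our estimates $\widehat T_{nm}$ and an order $m$ depending only on $k$ and $n$. Section 3 treats finite $\X$. A smoothed version of $\widehat T_{nm}$, using $(1+\varepsilon)n$ observations, has $R_k\le C\,r(k,n)$ for every continuous $T$, with $C$ free of $T$, $k$ and $n$ (Theorem \ref{finite}).

Sections 4 and 5 treat analytic $T$ on arbitrary $\X$. There $\widehat T_{nm}$ sums the series (\ref{WN}) (Theorem \ref{series}), and $R_k(\widehat T_{nm})\le C k^\varepsilon r(k,n)$ (Theorem \ref{general}). The least bias of an efficient estimate has an explicit exponential rate, which cannot be improved without an exponentially large variance (Theorem \ref{rates}). Section 6 gives examples. Appendix A contains three lemmas on polynomials.

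\section{The estimates and notation}

We write $\|\cdot\|$ for the supremum norm of a functional or statistic, $|\nu|_1$ for the total variation of a measure, and $(n)_r=n(n-1)\cdots(n-r+1)$. Points of $\X$ are measurable. A {\it polynomial of degree at most $m$} is the mean of a bounded statistic of $m$ observations. It has a unique symmetric UE from any $N\ge m$ observations. Constants $C$ and $c$ may change from line to line.

Let $(V_1,\ldots,V_j)$ be uniform on the simplex, and let
\[
A_j(x_1,\ldots,x_j)=E\,T\Big(\sum_{i=1}^jV_i\delta_{x_i}\Big)
\]
be the Bayesian bootstrap mean of Rubin (1981). Let $\overline A_{nj}$ be its average over all subsamples of size $j$, and $A_j(F)$ its expectation. For $1\le m\le n$ define
\begin{equation}
\widehat T_{nm}=\sum_{j=1}^mc_{mj}\overline A_{nj},\qquad c_{mj}=(-1)^{m-j}\binom mj\binom{m+j-1}m.\label{est}
\end{equation}
For example, $\widehat T_{n2}=3\overline A_{n2}-2\overline A_{n1}$ and $\widehat T_{n3}=10\overline A_{n3}-12\overline A_{n2}+3\overline A_{n1}$. Note that $\sum_j|c_{mj}|\le8^m$. With $\widehat T_{n0}=0$, set
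\[
\Pi_mT(F)=E_F\widehat T_{nm},\qquad\Delta_{nl}=\widehat T_{nl}-\widehat T_{n,l-1},\qquad T^{[l]}(F)=E_F\Delta_{nl}.
\]
These expectations do not depend on $n$. The map $T\mapsto A_j(\cdot)$ is the operator of Goodman and Sharma (1991), and similar alternating sums occur in the diffusion expansions of Griffiths (1979).

\begin{lemma}\label{proj}
$\Pi_m$ is a projection onto the polynomials of degree at most $m$.
\end{lemma}

\pf Clearly $\Pi_mT$ is such a polynomial. Let $T(F)=\int K\,dF^m$. For a partition $\pi$ of $\{1,\ldots,m\}$, let $K_\pi$ be the mean of $K$ with the arguments in each block identified. The Dirichlet moments give
\[
(j+1)\cdots(j+m-1)A_j(F)=\sum_\pi(j-1)_{|\pi|-1}K_\pi\prod_{J\in\pi}|J|!.
\]
This is a polynomial in $j$ of degree at most $m-1$, in which $j^{m-1}$ has coefficient $T(F)$. Its divided difference at $1,\ldots,m$ is therefore $T(F)$. That difference has weights $(-1)^{m-j}/\{(m-j)!(j-1)!\}$, so it equals $\sum_jc_{mj}A_j(F)$. \eop

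The choice of $m$ is governed by
\[
I(s)=\sup_{u\ge0}(su-\log\cosh u)=\tfrac12\{(1+s)\log(1+s)+(1-s)\log(1-s)\},\quad0\le s\le1,
\]
with $I(s)=\infty$ for $s>1$. For $s<1$ the supremum is attained at $\tanh u=s$. On $(0,1]$, $I(s)/s^2$ increases from $1/2$ to $\log2$. So $nI(l/n)$ decreases to zero as $n\to\infty$. Define $M=M(k,n)$ by
\begin{equation}
nI(M/n)=\min\{1+\tfrac12\log k,\ n\log2\}.\label{M}
\end{equation}
Then $n^{1/2}\le M\le n$.

For orthonormal real vectors ${\bf a},{\bf b}$ indexed by a finite subset of $\X$, call
\[
F_\theta\{x\}=\{a_x\cos(\theta/2)+b_x\sin(\theta/2)\}^2
\]
a {\it circle}. For real $\theta$, $F_\theta$ is a distribution. For complex $\theta$ it has mass one and $|F_\theta|_1=\cosh(\mathrm{Im}\,\theta)$. Conversely, let $\nu$ be a finitely supported complex measure with mass one and $|\nu|_1=\cosh u>1$. Write $\nu\{x\}=(y_x+iz_x)^2$. Then ${\bf y}\perp{\bf z}$, $|{\bf y}|=\cosh(u/2)$ and $|{\bf z}|=\sinh(u/2)$, so $\nu=F_{iu}$ for some circle.

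If $Q$ has degree at most $l$, then $Q(F_\theta)$ is a trigonometric polynomial of degree at most $l$. By the maximum principle and Bernstein's inequality,
\begin{equation}
|Q(\nu)|\le e^{lu}\|Q\|,\qquad\Lip(Q)\le l\|Q\|,\label{growth}
\end{equation}
where $\Lip(Q)$ is the supremum of $|dQ(F_\theta)/d\theta|$ over circles and real $\theta$. The first bound is Baran's formula for the simplex; see Klimek (1991).

Finitely supported $F$ and $G$ are joined by an arc of a circle of $\theta$-length
\[
d(F,G)=2\arccos\sum_x(F\{x\}G\{x\})^{1/2}.
\]
If $\X$ has $D$ points, comparison with the chi-squared distance gives
\begin{equation}
E_F\,d(\widehat F,F)^2\le\pi^2D/n.\label{hell}
\end{equation}
If $d(F,G)\le(kn)^{-1/2}$, then $F^{kn}$ and $G^{kn}$ have Hellinger affinity at least $7/8$, so Le Cam's two point bound gives $|T(F)-T(G)|\le Cr(k,n)$. Dividing a longer arc into pieces, we get
\begin{equation}
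|T(F)-T(G)|\le C\,r(k,n)\{1+(kn)^{1/2}d(F,G)\},\label{lecam}
\end{equation}
where $C$ is an absolute constant.

\section{Optimality for every functional}

Fix $0<\varepsilon\le1$ and put $\gamma=(1+\varepsilon)^{1/8}$. Fix a $C^\infty$ function $\eta$ equal to 1 on $[0,\gamma]$ and to 0 on $[\gamma^2,\infty)$. Given $N\ge(1+\varepsilon)n$ observations, set
\[
T^*=\sum_{l\ge1}\eta(l/M)\Delta_{Nl}.
\]
If $\eta$ is monotone, this is an average of the $\widehat T_{Nm}$ with $m$ near $M$.

\begin{theorem}\label{finite}
Let $\X$ have $D$ points. There is a constant $C$, depending only on $D$, $\varepsilon$ and $\eta$, such that for every continuous $T$ and all $k,n\ge1$,
\[
R_k(T^*)\le C\,r(k,n).
\]
In particular, $R_k(T^*)\le CR_k(h)$ for every estimate $h$ based on $n$ observations.
\end{theorem}

\pf {\it Step 1: there is an $h$ with $R_k(h)\le Cr$, where $r=r(k,n)$.} We use this case of Theorem 1 of Polyanskiy and Wu (2021). Let $\widetilde T$ be continuous and let $F_1,\ldots,F_k$ be drawn independently from an arbitrary unknown prior $\pi$. Then, for estimating $\int\widetilde Td\pi$, the average over the samples of some statistic $h_1$ has worst case root mean squared error at most $1+e^{1/2}$ times the minimax value.

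By (\ref{hell}) and (\ref{lecam}), $T(\widehat F)$ has root mean squared error at most $Ck^{1/2}r$. So $\widetilde T(F)=T(F)-E_FT(\widehat F)$ has $\|\widetilde T\|\le Ck^{1/2}r$. Subtracting $k^{-1}\sum_aT(\widehat F_a)$ from a nearly minimax estimate gives an estimate of $k^{-1}\sum_a\widetilde T(F_a)$ with error at most $Cr$. Under any $\pi$ it estimates $\int\widetilde Td\pi$ with error at most $Cr+k^{-1/2}\|\widetilde T\|\le Cr$. Apply the quoted result and then let $\pi$ be a point mass. This shows that $h_1$ estimates $\widetilde T$ with bias at most $Cr$ and standard deviation at most $Ck^{1/2}r$. Take $h=T(\widehat F)+h_1$.

From now on write $P(F)=E_Fh$, $B=B(h)$ and $S=S(h)$. For $x\ge1$ let
\[
W_xT=\sum_l\eta(l/x)T^{[l]}.
\]
Then $W_xT$ has degree at most $\gamma^2x$, and $W_x$ fixes polynomials of degree at most $\gamma x$. Also $\|W_xT\|\le C\|T\|$ by Lemma \ref{A1}(ii). Let $UQ$ be the symmetric UE of $Q$ from $N$ observations, so that $T^*=UW_MT$.

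\medskip\noindent
{\it Step 2: $P$ is close to a polynomial of low degree.} Put $f(\theta)=P(F_\theta)$ on a circle. Let $\mathrm{Im}\,\theta=\pm u$ and $G=|F_\theta|/\cosh u$. Under $G$, the complex score $F'_\theta/F_\theta$ has mean $\mp i\tanh u$ and second absolute moment at most 1. Differentiate $\int(h-E_Gh)\,dF_\theta^n$ and apply the Cauchy--Schwarz inequality under $G^n$. This gives
\begin{equation}
|f'(\theta)|\le S\,(n+n^2\tanh^2u)^{1/2}\cosh^nu.\label{CR}
\end{equation}
By the theorems of Favard and Achieser (Achieser, 1956, Chapter V), a real periodic $f$ with $|f'|\le1$ on $|\mathrm{Im}\,\theta|\le u$ is within $Ce^{-lu}/l$ of a trigonometric polynomial of degree less than $l$. For $n^{1/2}\le x<n$, take $\tanh u=x/n$ and $l=\lfloor x\rfloor+1$. Then on every circle $P$ is within $CSe^{-nI(x/n)}$ of a trigonometric polynomial of degree at most $x$. By Lemma \ref{A2}(ii) and the properties of $W_x$,
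\begin{equation}
\|P-W_xP\|\le CSe^{-nI(x/n)},\qquad n^{1/2}\le x\le n.\label{low}
\end{equation}
At $x=n$ the left side is zero.

\medskip\noindent
{\it Step 3: the bias.} By (\ref{M}) and (\ref{low}),
\[
B(T^*)=\|T-W_MT\|\le CB+\|P-W_MP\|\le C(B+k^{-1/2}S).
\]

\noindent
{\it Step 4: the standard deviation.} Put $H(x)=nI\{x/(\gamma n)\}\ge x^2/(2\gamma^2n)$ and $N'=N/\gamma\ge\gamma^7n$. For $x\le n$,
\[
N'I(\gamma^2x/N')\le\gamma^7nI(\gamma^{-5}x/n)\le H(x)/\gamma.
\]
So, by Lemma \ref{A3}(ii) and (\ref{growth}), any $Q$ of degree at most $\gamma^2x$ satisfies
\begin{equation}
S(UQ)\le Cn^{-1/2}e^{H(x)/\gamma}\Lip(Q)\le Ce^{H(x)-cx^2/n}\|Q\|.\label{piece}
\end{equation}
Let $x_i=M\gamma^{-i}$, and choose $J$ with $n^{1/2}\le x_J<\gamma n^{1/2}$. Write
\[
W_MT=W_M(T-P)+\sum_{i=0}^{J-1}(W_{x_i}-W_{x_{i+1}})P+W_{x_J}P.
\]
The first term has norm at most $CB$. By (\ref{piece}) and (\ref{M}), it contributes at most $Ck^{1/2}B$ to $S(T^*)$. The $i$th term of the sum has norm at most $CSe^{-H(x_i)}$ by (\ref{low}). So the sum contributes at most $CS\sum_i\exp(-cx_i^2/n)\le CS$.

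On a circle, the last term is a trigonometric polynomial $g$ of degree at most $y=\gamma^3n^{1/2}$, with $\|f-g\|\le CS$. Taylor's formula with step $1/y$, together with $\|g''\|\le y\|g'\|$, gives
\[
\|g'\|\le2\|f'\|+4y\|f-g\|\le Cn^{1/2}S,
\]
by (\ref{CR}) at $u=0$. Since $H(x_J)\le1$, the first bound in (\ref{piece}) shows that this term contributes at most $CS$. So $k^{-1/2}S(T^*)\le C(B+k^{-1/2}S)$. \eop

\begin{note}
The theorem also covers $T(F)=g(\mu)$, where $\mu$ is the mean of an arbitrary distribution on a polytope and $g$ is any continuous function. Replace each observation by a random vertex whose conditional mean is that observation, apply $T^*$, and average out the randomization. Restricting $F$ to the vertices cannot increase $r(k,n)$.
\end{note}

\begin{note}
No rule that is linear in $T$ can have this property with $N=n$. For $D=2$, letting $k\to\infty$ would give projections of $C[0,1]$ onto the polynomials of degree $n$ with norms bounded in $n$. Such norms are at least $c\log n$ (DeVore and Lorentz, 1993).
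\end{note}

\section{Arbitrary sample spaces}

Call $T$ {\it analytic} if $T(F)=g(\int\phi\,dF)$, where $\phi$ is a measurable map into a complex Banach space with totally bounded range, and $g$ is holomorphic near the closed convex hull of that range. The hull is compact, so $g$ is holomorphic and bounded within some distance $\rho>0$ of it. Analytic functions of finitely many bounded moments are the simplest case. Set
\[
\omega_l=\sup_{\rm circles}\left|\frac1{2\pi}\int_0^{2\pi}T(F_\theta)e^{-il\theta}d\theta\right|,\qquad\tau=-\limsup_{l\to\infty}l^{-1}\log\omega_l.
\]
We have $F_\theta=\nu_0+\nu_1\cos\theta+\nu_2\sin\theta$ with each $|\nu_i|_1\le1$. So $T(F_\theta)$ is holomorphic and bounded on a strip, uniformly over circles, and $0<\tau\le\infty$. In this section and the next, $T$ is analytic and constants may depend on $T$.

The bounds of Appendix A lose a factor $C^D$ on $D$ points, while all $n$ observations may be distinct. We overcome this by showing that only samples with few distinct values matter.

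\begin{lemma}\label{key}
For each $\varepsilon>0$ there is a $C$ such that for $2\le l\le n$ and $Y\ge l$,
\[
\|\Delta_{nl}\|\le C\Big\{e^{nI(l/n)+\varepsilon Y}\sum_{j\ge l}\omega_j+e^{-Y}\Big\}.
\]
The same bound, without $nI(l/n)$, holds for $\|T^{[l]}\|$.
\end{lemma}

\pf Fix an integer $K\ge5/\varepsilon$ and put $N=\min(n,Kl)$. Then $NI(l/N)\le nI(l/n)+Y/K$. Since $\Delta_{nl}$ is an average of $\Delta_{Nl}$ over subsamples, it suffices to bound $\Delta_{Nl}$.

Put $\Omega=\sum_{j\ge l}\omega_j$. On each circle, $T$ is within $2\Omega$ of a trigonometric polynomial of degree $l-1$. Also $\Pi_l-\Pi_{l-1}$ annihilates polynomials of that degree. Apply parts (i) of Lemmas \ref{A2}, \ref{A1} and \ref{A3}, in that order, with $\delta=K^{-2}$. For a sample with at most $D$ distinct values we obtain
\begin{equation}
|\Delta_{Nl}|\le C_1^De^{nI(l/n)+4Y/K}\Omega,\label{few}
\end{equation}
where $C_1\ge1$ depends only on $K$.

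Choose $0<\alpha<1$ with $(2eKC_1/\alpha)^\alpha\le e^{1/K}$. Then choose $0<\zeta\le\rho/2$ with $8(\zeta/\rho)^\alpha\le e^{-2}$. There is a measurable $q:\X\to\X$, taking a finite number $D_0$ of values, with $\|\phi(x)-\phi(qx)\|\le\zeta$.

Fix a sample $x_1,\ldots,x_N$. Let $f(w)$ be $\Delta_{Nl}$ computed with each $\phi(x_i)$ replaced by
\[
\phi(qx_i)+w_i\{\phi(x_i)-\phi(qx_i)\}.
\]
This function is holomorphic and bounded by $C8^l$ for $\max|w_i|<\rho/\zeta$. Let $f_0$ be its Taylor polynomial of total degree $\lfloor\alpha Y\rfloor$. Cauchy's estimate for the homogeneous terms gives $|f-f_0|\le Ce^{-2Y}$ when $\max|w_i|\le1$.

Each monomial of $f_0$ involves at most $\alpha Y$ variables. So, writing $1_J$ for the indicator vector of $J$,
\[
f_0(1,\ldots,1)=\sum_{|J'|\le\alpha Y}\ \sum_{J\subset J'}(-1)^{|J'|-|J|}f_0(1_J).
\]
There are at most $\sum_{s\le\alpha Y}(2KY)^s/s!\le(2eK/\alpha)^{\alpha Y}$ terms. Each $f(1_J)$ is the value of $\Delta_{Nl}$ at a sample with at most $D_0+\alpha Y$ distinct values, so (\ref{few}) applies to it. By the choice of $\alpha$,
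\[
|f(1,\ldots,1)|\le C_1^{D_0}e^{nI(l/n)+5Y/K}\Omega+Ce^{-Y}.
\]
This is the first claim. For the second, take expectations and let $n\to\infty$. \eop

Let $0<t<\tau$. Taking $Y=(1+t)l$ and $\varepsilon$ small gives
\begin{equation}
\|\Delta_{nl}\|\le Ce^{nI(l/n)-tl},\qquad\|T^{[l]}\|\le Ce^{-tl}.\label{decay}
\end{equation}
So $\sum_lT^{[l]}$ converges uniformly. Its sum is $T$ at finitely supported $F$, by Lemmas \ref{A1}(i) and \ref{A2}(i). It is then $T$ at every $F$, because replacing $F$ by its image under $q$ changes $T$ and each $A_j$ by $O(\zeta)$. Since $nI(l/n)-tl$ is convex in $l$,
\begin{equation}
B(\widehat T_{nm})\le Ce^{-tm},\qquad\|\widehat T_{nm}\|\le Cm\max\{1,e^{nI(m/n)-tm}\}.\label{upper}
\end{equation}

\begin{note}\label{radius}
By (\ref{growth}) and (\ref{decay}), $\sum_lT^{[l]}$ converges geometrically on the finitely supported complex measures of mass one with $|\nu|_1\le\cosh t$, for every $t<\tau$. Conversely, a bounded holomorphic extension to this set gives $\omega_l\le Ce^{-tl}$. So $\cosh\tau$ is the radius, in total variation, within which $T$ has bounded holomorphic extensions.
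\end{note}

Let $s_*$ be the largest $s\le1$ with $I(s)\le s\tau$. Recall how (\ref{WN}) is defined. If $E\,T(\widehat F)\sim\sum_jn^{-j}C_j(F,T)$, then $T_0=T$ and $T_i=-\sum_{j=1}^iC_j(\cdot,T_{i-j})$. The von Mises derivative $T_F(x_1,\ldots,x_r)$ is the coefficient of $w_1\cdots w_r$ in $T\{F+\sum_iw_i(\delta_{x_i}-F)\}$.

\begin{theorem}\label{series}
Let $s<s_*$ and $p\ge1$. Uniformly over $\lfloor n^{1/3}\rfloor\le m\le sn$, all samples and all $F$,
\[
\widehat T_{nm}=T_{np}(\widehat F)+O(n^{-p}),\qquad\mathrm{var}_F\,\widehat T_{nm}=n^{-1}\int T_F(x)^2dF(x)+O(n^{-2}).
\]
\end{theorem}

\pf Choose $t$ with $I(s)/s<t<\tau$. By (\ref{decay}), $\|\Delta_{nl}\|\le Ce^{-cl}$ for $l\le sn$. So we may take $m=\lfloor n^{1/3}\rfloor$. Put $P=\Pi_mT$. By Note \ref{radius} and Cauchy's estimate with $|w_i|=c/r$, the $r$th derivative of $P$ at a finitely supported distribution is at most $C(Cr)^r$. That of $T-P$ is at most $Ce^{-cm}(Cr)^r$.

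Now use the expansion of Zhou {\it et al.} (2021). For any fixed $G$, Taylor's formula and uniqueness of the symmetric UE give
\[
\widehat T_{nm}=\sum_{r=0}^m\frac1{r!(n)_r}\sum_{i_1,\ldots,i_r\ {\rm distinct}}P_G(X_{i_1},\ldots,X_{i_r}).
\]
This is an identity in $G$, so we may put $G=\widehat F$. The inner sum equals the sum, over permutations $\sigma$ of $1,\ldots,r$, of $\mathrm{sgn}\,\sigma$ times the sum over indices constant on the cycles of $\sigma$. The derivative $P_{\widehat F}$ integrates to zero against $\widehat F$ in each argument. So only permutations without fixed points contribute, and these have at most $r/2$ cycles. The $r$th term is therefore at most $C(Cr)^rn^{-\lceil r/2\rceil}$.

Since $r\le n^{1/3}$, the terms with $r\ge2p-1$ total $O(n^{-p})$. In the others, replace $P$ by $T$ and expand $1/(n)_r$ in powers of $1/n$. This gives
\[
\widehat T_{nm}=\sum_{i<p}n^{-i}\widetilde T_i(\widehat F)+O(n^{-p}),
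\]
where $\widetilde T_0=T$ and each $\widetilde T_i$ is smooth on every finite simplex. Take expectations at a finitely supported $F$. By (\ref{upper}), the coefficients of $n^{-1},\ldots,n^{1-p}$ must vanish. This is the recursion defining $T_i$, so $\widetilde T_i=T_i$ at every such $F$.

For the variance, $\widehat T_{nm}-T(\widehat F)=O(n^{-1})$, and the mixed second differences of $T(\widehat F)$ in two observations are $O(n^{-2})$. So the Hoeffding components of $\widehat T_{nm}$ of order two or more have total variance $O(n^{-2})$. The linear component is $n^{-1}\sum_iP_F(X_i)$. Markov's inequality for polynomials on the segment from $F$ to $\delta_x$ gives $|P_F(x)-T_F(x)|\le\sum_{l>m}2l^2\|T^{[l]}\|\le Ce^{-cm}$. \eop

\section{Estimates of least bias}

Assume $T$ is analytic and not constant. Then (\ref{lecam}) gives
\begin{equation}
r(k,n)\ge c(kn)^{-1/2}.\label{par}
\end{equation}

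\begin{lemma}\label{lower}
Put $w_l=\min\{1,k^{-1/2}e^{nI(l/n)}\}$. For all $k,n,l\ge1$,
\[
w_l\,\omega_l\le8\{r(k,n)+k^{-1/2}\|T\|\}.
\]
\end{lemma}

\pf Fix a circle and $u\ge0$. Put
\[
G_\theta=|F_{\theta-iu}|/\cosh u,\qquad w=\min\{1,k^{-1/2}e^{lu}\cosh^{-n}u\}.
\]
Let the prior $\pi$ choose $F_\theta$ or $G_\theta$ with probability $1/2$ each, with $\theta$ uniform. Define $\pi'$ in the same way, except that for $F_\theta$ the density of $\theta$ is multiplied by $1+w\cos(l\theta+\psi)$. For suitable $\psi$, $\int Td(\pi'-\pi)$ is $w/2$ times the modulus of the $l$th Fourier coefficient of $T(F_\theta)$.

For each sample ${\bf x}$, moving the contour to $\mathrm{Im}\,\theta=-u$ gives
\[
\left|\int_0^{2\pi}F_\theta^n\{{\bf x}\}e^{-il\theta}d\theta\right|\le e^{-lu}\cosh^nu\int_0^{2\pi}G_\theta^n\{{\bf x}\}d\theta.
\]
So the likelihood ratio of one sample under the two priors is within $k^{-1/2}$ of 1. For $k$ samples the chi-squared divergence is at most $(1+1/k)^k-1<2$.

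An estimate with worst case error $r$ estimates $\int Td\pi$ under $\pi$ with error at most $r'=r+k^{-1/2}\|T\|$, and likewise for $\pi'$. By the Cauchy--Schwarz inequality its two means differ by at most $2^{1/2}r'$. So $|\int Td(\pi'-\pi)|\le4r'$. Take the supremum over $u$ and over circles. \eop

\begin{theorem}\label{general}
Let $m=\lfloor M(k,n)\rfloor$. For each $\varepsilon>0$ there is a $C$ such that for all $k,n\ge1$,
\[
r(k,n)\le R_k(\widehat T_{nm})\le Ck^\varepsilon\,r(k,n).
\]
\end{theorem}

\pf The first inequality is (\ref{triv}). Put $Y=K\log(3k)$, where $K\ge1$ is large and depends only on $T$.

Suppose $n\ge Y$. Then $m\le s_*n/2$, and $M^2\ge n(1+\frac12\log k)$. So (\ref{upper}) gives $B(\widehat T_{nm})\le C(kn)^{-1/2}$, and Theorem \ref{series} gives $S(\widehat T_{nm})\le Cn^{-1/2}$. The result follows from (\ref{par}).

Suppose $n<Y$. We have
\[
R_k(\widehat T_{nm})\le k^{-1/2}\sum_{l\le m}\|\Delta_{nl}\|+\sum_{l>m}\|T^{[l]}\|,\qquad\sum_{l>Y}(\omega_l+\|T^{[l]}\|)\le C/k.
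\]
By (\ref{M}), $k^{-1/2}e^{nI(l/n)}\le e\,w_l$ for $l\le m$, and $w_l=1$ for $l>m$. Also $w_l$ is nondecreasing and $\|\Delta_{n1}\|\le\|T\|$. Apply Lemma \ref{key}, with $\varepsilon/(2K)$ in place of $\varepsilon$, to the terms $2\le l\le Y$. We get
\[
R_k(\widehat T_{nm})\le CY^2k^{\varepsilon/2}\Big(\sup_jw_j\omega_j+k^{-1/2}\Big).
\]
By Lemma \ref{lower} and (\ref{par}), the last factor is at most $CY^{1/2}r(k,n)$. \eop

\begin{theorem}\label{rates}
Suppose $\tau<\infty$, and put $\beta=s_*\tau$.
\begin{itemize}
\item[(i)] Let $k=\lceil e^{2\kappa n}\rceil$ with $\kappa>0$, and define $s$ by $I(s)=\min(\kappa,\log2)$. Then
\[
\limsup_{n\to\infty}n^{-1}\log r(k,n)=-\min(\kappa,s\tau).
\]
\item[(ii)] Let $b>0$ and $v\ge0$. There are estimates $h_n$ with $B(h_n)\le e^{-bn+o(n)}$ and $S(h_n)\le e^{vn+o(n)}$ if and only if
\[
I(b/\tau)\le b+v.
\]
In that case $\widehat T_{nm}$ with $m=\lceil nb/\tau\rceil$ is such an estimate.
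\item[(iii)] The largest such $b$ for $v=0$ is $\beta$. It is attained by a sequence $\widehat T_{nm}$ with $n\,\mathrm{var}_F\widehat T_{nm}\to\int T_F^2dF$ uniformly in $F$.
\end{itemize}
\end{theorem}

\pf (i) Here $M/n\to s$, so the upper bound follows from (\ref{upper}). By (\ref{par}), the left side is at least $-\kappa$. For large $l$, let $n$ be the largest integer with $M<l$. Then $l/n\to s$ and $w_l=1$, so $\omega_l\le Cn^{1/2}r(k,n)$ by Lemma \ref{lower} and (\ref{par}). Let $l\to\infty$ along a sequence with $l^{-1}\log\omega_l\to-\tau$.

(ii) Sufficiency follows from (\ref{upper}). Conversely, given $h_n$, take $\kappa=b+v$. By (\ref{triv}), $r(k,n)\le e^{-bn+o(n)}$. So $s\tau\ge b$ by (i), and $I(b/\tau)\le I(s)\le b+v$.

(iii) The first claim follows from (ii). For the second, let $m/n$ increase to $s_*$ slowly enough, and use Theorem \ref{series} and (\ref{upper}). \eop

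\begin{note}
If $\cosh\tau\ge5/4$, then $s_*=1$ and $\beta=\tau$. As $\tau\to0$, $s_*\sim2\tau$ and $\beta\sim2\tau^2$. By (i), the error $k^{-1/2+o(1)}$ is attainable with $n=(2\kappa)^{-1}\log k$ observations per sample exactly when $\kappa\le\beta$. If $\tau=\infty$, then (\ref{upper}) shows that every $b$ is attainable with $v=0$.
\end{note}

\begin{note}
The total boundedness in the definition of analyticity cannot simply be omitted. For $R>5/4$ and distinct points $x_{ji},y_{ji}$, let
\[
T(F)=\sum_{j\ge1}j^{-2}(j/R)^j\prod_{i=1}^j(F\{x_{ji}\}-F\{y_{ji}\}).
\]
This is bounded for $|\nu|_1\le R$, so $\beta=\tau>\log R$. Take $j=n+1$, and let $F$ put mass $1/j$ on one point of each pair $x_{ji},y_{ji}$. Then $T(F)$ is $j^{-2}R^{-j}$ times a product of $j$ signs, which is orthogonal to all polynomials of degree $n$ in those signs. So every estimate has $B\ge j^{-2}R^{-j}$.
\end{note}

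\begin{note}
Our results concern bias and variance only. The weights $c_{mj}$ are large and alternate in sign, so $\overline A_{nj}$ must be computed accurately. We do not claim that (\ref{est}) is cheap to compute for general $T$.
\end{note}

\section{Examples}

If $0\le\psi\le1$ and $\nu$ has mass one, then $z=\int\psi\,d\nu$ satisfies
\begin{equation}
|z|+|1-z|\le|\nu|_1.\label{ell}
\end{equation}
Equality holds if $\nu$ is carried by two points, at which $\psi=0$ and $\psi=1$. With Note \ref{radius}, this often gives $\tau$ at once.

\begin{example}
Let $\X=[x_0,x_1]$ and $T=g(\mu)$, where $\mu$ is the mean. Then $\cosh\tau$ is the largest $R$ for which $g$ is holomorphic on $|z-x_0|+|z-x_1|<R(x_1-x_0)$. For $\mu^{-1}$ or $\log\mu$ with $x_0>0$,
\[
\cosh\tau=(x_1+x_0)/(x_1-x_0).
\]
The same value holds for the ratio $\mu_1/\mu_2$ on a rectangle whose second side is $[x_0,x_1]$. If $x_1=100x_0$, then $\tau=\log(11/9)$, $s_*\approx0.39$ and $\beta\approx0.078$.
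\end{example}

\begin{example}
Let $\X=[-1,1]$ and $T=(\lambda+\sigma^2)^{1/2}$, where $\sigma^2$ is the variance and $\lambda>0$. Then
\[
|1-\sigma^2(\nu)|=\left|\iint\{1-(x-y)^2/2\}\,d\nu(x)\,d\nu(y)\right|\le|\nu|_1^2.
\]
So $\mathrm{Re}(\lambda+\sigma^2)>0$ when $|\nu|_1^2<1+\lambda$. On $\{-1,1\}$ there is a branch point at $\mu=(1+\lambda)^{1/2}$. Hence $\cosh\tau=(1+\lambda)^{1/2}$. The standard deviation itself is not analytic, but on a finite $\X$ it is covered by Theorem \ref{finite}, as is the entropy.
\end{example}

\begin{example}
Let $\X$ be the unit ball of $\mathbb R^d$ and $T={\bf e}'(\lambda{\bf I}+E{\bf XX}')^{-1}{\bf e}$, with $|{\bf e}|=1$ and $\lambda>0$. Apply (\ref{ell}) to $\psi({\bf x})=|{\bf w}^*{\bf x}|^2$ for complex unit vectors ${\bf w}$. This shows that the inverse is bounded when $|\nu|_1\le R<1+2\lambda$. On $\{{\bf0},{\bf e}\}$, $T=(\lambda+F\{{\bf e}\})^{-1}$. So $\cosh\tau=1+2\lambda$ in every dimension.
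\end{example}

\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

Here $\X$ has $D\ge2$ points and $T$ is continuous. In parts (i), $\delta>0$ is arbitrary and $C_\delta$ depends only on $\delta$. In parts (ii), $C$ depends only on $D$, $\gamma$ and $\eta$.

\begin{lemma}\label{A1}
(i) $\|\Pi_mT\|\le C_\delta^De^{\delta m}\|T\|$. (ii) $\|W_xT\|\le C\|T\|$ for $x\ge1$.
\end{lemma}

\pf We derive a kernel formula of the kind given by Xu (1998) for Jacobi weights. Put $z_a=F\{a\}$. For $J\subset\X$ with $|J|=r$, let $dy$ be Lebesgue measure on the simplex of distributions on $J$, with mass $1/(r-1)!$.

Suppose a sample of size $j$ takes each value $a\in J$ exactly $i_a+1\ge1$ times, and takes no other value. Its Bayesian bootstrap then has density $(j-1)!\prod y_a^{i_a}/i_a!$. Summing over samples,
\[
A_j(F)=j!(j-1)!\sum_J\prod_{a\in J}z_a\int T(y)\sum_{\sum i_a=j-r}\ \prod_{a\in J}\frac{(z_ay_a)^{i_a}}{i_a!(i_a+1)!}\,dy.
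\]
Let $\zeta_a$ be independent with the semicircle law on $[-2,2]$, so that $E\zeta_a^{2i}=(2i)!/\{i!(i+1)!\}$. Put $\xi=\sum_{a\in J}(z_ay_a)^{1/2}\zeta_a$. Then $|\xi|\le2$, and the inner sum is $E\xi^{2j-2r}/(2j-2r)!$.

The polynomial $q_m$ defined by
\[
q_m(2\cos\theta)=\frac{\sin2m\theta}{\sin\theta}=\sum_{l=1}^m2\cos(2l-1)\theta
\]
is $q_m(v)=\sum_j(-1)^{m-j}\binom{m+j-1}{2j-1}v^{2j-1}$. Comparing its coefficients with $c_{mj}$ gives
\begin{equation}
\Pi_mT(F)=\sum_J\prod_{a\in J}z_a\int T(y)\,Eq_m^{(2r-1)}(\xi)\,dy.\label{ker}
\end{equation}
Let $\kappa_r$ be the measure $\sum_{|J|=r}\prod_{a\in J}z_a\int P(\xi\in\cdot)\,dy$. Taking $T=1$ in the formula for $A_j$, we find
\begin{equation}
\int v^{2i}d\kappa_r(v)\le\frac{(2i)!}{(i+r)!(i+r-1)!},\qquad i\ge0.\label{mom}
\end{equation}

(i) There is a $\rho_\delta\le1$ such that $|q_m|\le2me^{\delta m/2}$ within distance $\rho_\delta$ of $[-2,2]$. By Cauchy's estimate and (\ref{mom}) with $i=0$, (\ref{ker}) is at most $2me^{\delta m/2}\|T\|\sum_{r\le D}(4/\rho_\delta^2)^r$ in modulus.

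(ii) Formula (\ref{ker}) holds for $W_xT$ with $q_m$ replaced by $q$, where
\[
q(2\cos\theta)=\sum_{l=-\infty}^\infty\widetilde\eta(l-\tfrac12)e^{i(2l-1)\theta},\qquad\widetilde\eta(y)=\eta\{(|y|+\tfrac12)/x\}.
\]
The function $\widetilde\eta$ is smooth, vanishes for $|y|\ge\gamma^2x$, and has $j$th derivative $O(x^{-j})$. For $|\mathrm{Im}\,\theta|\le1/x$, Poisson summation gives
\[
|q(2\cos\theta)|\le Cx\{1+x\,\mathrm{dist}(\mathrm{Re}\,\theta,\pi\mathbb Z)\}^{-4D}.
\]
For real $\theta$, every point within $cx^{-2}$ of $2\cos\theta$ has the form $2\cos\theta'$ with $|\theta'-\theta|\le1/x$. So Cauchy's estimate gives
\[
|q^{(2r-1)}(v)|\le Cx^{4r-1}\{1+x\vartheta(v)\}^{-4D},\qquad\vartheta(v)=\arccos(|v|/2).
\]
The right side of (\ref{mom}) is at most $C4^i(i+1)^{1/2-2r}$. Taking $i=\lceil y^{-2}\rceil$ shows that $\kappa_r(\vartheta\le y)\le Cy^{4r-1}$ for $y\le1$. This also holds for $y>1$, since $\kappa_r$ has mass at most 1. As $4D>4r-1$, we get $\int|q^{(2r-1)}|d\kappa_r\le C$. \eop

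\begin{lemma}\label{A2}
Suppose that on every circle $T(F_\theta)$ is within $E_0$ of a trigonometric polynomial of degree at most $l$. Then $T$ is (i) within $C_\delta^De^{\delta l}E_0$ of a polynomial of degree at most $l$, and (ii) within $CE_0$ of a polynomial of degree at most $\gamma l$.
\end{lemma}

\pf Put $G(\xi)=T(\xi_1^2,\ldots,\xi_D^2)$ on the unit sphere, with its uniform probability measure. Let $Z_j({\bf a}\cdot\xi)$ be the reproducing kernel for the polynomials of degree at most $j$ on the sphere. Their dimension is $d_j=Z_j(1)=\int Z_j^2$. It is at most $\binom{j+D}D\le e^{\delta j}(1-e^{-\delta})^{-D-1}$, and for fixed $D$ it has order $(1+j)^{D-1}$.

The de la Vall\'ee Poussin type kernel $K=Z_{2l+j}Z_j/d_j$ reproduces polynomials of degree at most $2l$. By the Cauchy--Schwarz inequality, $\int|K|\le(d_{2l+j}/d_j)^{1/2}$. The polynomial $G_1({\bf a})=\int K({\bf a}\cdot\xi)G(\xi)d\xi$ is even in each coordinate. So it is a polynomial of degree at most $l+j$ in $(a_1^2,\ldots,a_D^2)$.

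Fix ${\bf a}$ and write $\xi={\bf a}\cos\psi+{\bf b}\sin\psi$, with ${\bf b}$ a unit vector orthogonal to ${\bf a}$. The average of $G(\xi)=T(F_{2\psi})$ over ${\bf b}$ is even in $\psi$. By convexity it is within $E_0$ of an even trigonometric polynomial of degree at most $l$ in $2\psi$. This is a polynomial of degree at most $2l$ in ${\bf a}\cdot\xi$, and $K$ reproduces it. Hence $|G_1({\bf a})-G({\bf a})|\le(1+\int|K|)E_0$. Take $j=0$ for (i) and $j=\lfloor(\gamma-1)l\rfloor$ for (ii). \eop

For $D=2$ and a Chebyshev polynomial of degree $y$, Vinayak {\it et al.} (2019) bounded the UE by $(N+1)e^{y^2/N}$. The next lemma has the sharp exponent and holds for all $D$.

\begin{lemma}\label{A3}
Let $Q$ have degree at most $y\le N$, and let $UQ$ be its symmetric UE from $N$ observations.
\begin{itemize}
\item[(i)] $\|UQ\|\le C_\delta^De^{\delta N+NI(y/N)}\|Q\|$.
\item[(ii)] If $y\le N'=N/\gamma$, then $S(UQ)\le CN^{-1/2}e^{N'I(y/N')}\Lip(Q)$.
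\end{itemize}
\end{lemma}

\pf Regard $UQ$ as a function of the vector of counts $\alpha$. By homogeneity,
\[
\sum_\alpha UQ(\alpha)\binom N\alpha z^\alpha=\Big(\sum_az_a\Big)^NQ(\nu),\qquad\nu=z\Big/\sum_az_a.
\]
Fix $\alpha$ and put $p=\alpha/N$. Let $z_a=p_ae^{i\varphi_a}$, with independent uniform phases. Define $u\ge0$ by $\cosh u=|\nu|_1=1/|\sum z_a|$. Let $\pi_j$ be the multinomial $(j,p)$ probability function. Extracting a Fourier coefficient gives, for any constant $c_0$,
\begin{equation}
|UQ(\alpha)-c_0|\,\pi_N(\alpha)\le E\{|Q(\nu)-c_0|\cosh^{-N}u\}.\label{cauchy}
\end{equation}
Write the multinomial as independent Poisson variables conditioned on their sum. Stirling's formula then gives, with absolute constants,
\begin{equation}
\pi_N(\alpha)\ge c^DN^{1/2}\prod_a(1+Np_a)^{-1/2},\quad\max\pi_j\le C^D(1+j)^{1/2}\prod_a(1+jp_a)^{-1/2}.\label{pois}
\end{equation}

(i) Take $c_0=0$. By (\ref{growth}), the right side of (\ref{cauchy}) is at most $e^{NI(y/N)}\|Q\|$. By (\ref{pois}), $1/\pi_N(\alpha)\le C_\delta^De^{\delta N}$.

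(ii) Take $c_0=Q(p)$, and write $\nu=F_{iu}$ on a circle. The derivative of $Q(F_\theta)$ is a trigonometric polynomial of degree at most $y$, so $|Q(\nu)-Q(F_0)|\le ue^{yu}\Lip(Q)$. Also
\[
p=|\nu|/\cosh u\ge F_0\cosh^2(u/2)/\cosh u.
\]
This gives $\tan\{d(p,F_0)/2\}\le\tanh(u/2)$, so $d(p,F_0)\le u$. Hence $|Q(\nu)-Q(p)|\le2ue^{yu}\Lip(Q)$.

Let $j=\lfloor(N-N')/4\rfloor$. Then
\[
ue^{yu}\cosh^{-N}u\le CN^{-1/2}e^{N'I(y/N')}\cosh^{-2j}u.
\]
By Parseval's identity and (\ref{pois}),
\[
E\cosh^{-2j}u=E\Big|\sum_az_a\Big|^{2j}=\sum\pi_j^2\le\max\pi_j\le C\pi_N(\alpha).
\]
So (\ref{cauchy}) gives $|UQ-Q(\widehat F)|\le CN^{-1/2}e^{N'I(y/N')}\Lip(Q)$ for every sample. Finally, $Q(\widehat F)$ has standard deviation at most $CN^{-1/2}\Lip(Q)$ by (\ref{hell}). \eop

\end{document}
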